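\documentclass[12pt]{iopart}
\newcommand{\artanh}{\mathop{\rm artanh}\nolimits}
\newcommand{\Exp}{\mathop{\rm Exp}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\letter{Classification of the bond distributions that satisfy the
Griffiths inequalities on all graphs}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
 Ising models with independent, identically distributed couplings of
 finite mean are considered. It is proved that the averaged correlations
 are non-negative on every finite graph, or equivalently monotonic under
 addition of bonds, if and only if the distribution is ferromagnetic,
 symmetric or on the Nishimori line. Any other distribution, however
 rare its antiferromagnetic bonds, gives a negative many-point
 correlation on some planar graph. If three-spin interactions are
 allowed, any such distribution can approximate an arbitrary probability
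 measure on a given finite set of spins. When it also has an exponential
 moment, a periodic lattice with two- and three-spin interactions is
 constructed on which the magnetization has no thermodynamic limit under
 fixed boundary conditions.
\end{abstract}

\section{Introduction}

The Griffiths inequalities \cite{griff,ks} say that the correlations of
an Ising ferromagnet are non-negative and grow when interactions are
added. For random couplings their natural counterparts are
\begin{equation}
 [\langle S_C\rangle]_{\cal E}\geq 0 \; ,
 \label{G1}
\end{equation}
\begin{equation}
 [\langle S_C\rangle]_{{\cal E}'}\leq[\langle S_C\rangle]_{\cal E}
 \qquad ({\cal E}'\subset{\cal E}) \; ,
 \label{G2}
\end{equation}
where $S_C=\prod_{i\in C}S_i$, ${\cal E}$ is the set of interactions and
$[\,\cdot\,]$ is the average over disorder. Morita, Nishimori and
Contucci \cite{mnc} established both for Gaussian couplings on the
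Nishimori line (NL) \cite{nishi_ptp,nishi_ox}. They deduced the
thermodynamic limit of correlations and an ordering of multicritical
points, and they closed by asking for extensions to other distributions
and away from the NL.

Other distributions on the NL were treated by Kitatani \cite{kitatani}.
Away from the line, Contucci and Lebowitz \cite{cl} proved monotonicity
of the pressure for symmetric couplings. They asked whether (\ref{G1})
holds when the couplings have positive mean, and expected that it does.
Chains were analysed in \cite{cu}. For centred couplings, the response of
the local energy to the strength of another bond was shown to have no
definite sign \cite{cuv}. For biased couplings, Okuyama and Ohzeki
\cite{oo} obtained inequalities in which the correlation is weighted by a
function of the couplings. These works do not decide which distributions
satisfy (\ref{G1}) or (\ref{G2}). An obvious candidate is the region of
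the phase diagram above the NL, since it lies between the NL and the pure
ferromagnet.

In this paper we determine all such distributions of finite mean. Apart
from ferromagnets, and symmetric distributions for which the averaged
correlations vanish, the Nishimori condition is {\it necessary}. This is
already so for pair interactions on planar graphs. We also show that the
failure is complete: outside these three classes, systems with two- and
three-spin interactions approximate every probability measure on a finite
set of spins.

The two theorems are stated and proved in section 2. Section 3 applies
them to the pressure, the thermodynamic limit and the comparison of
lattices. One analytic lemma is proved in the appendix.

\section{Inequalities and counterexamples}

A {\it system} consists of a finite set $\Omega$ of sites with spins
$S_i=\pm1$ and a family ${\cal E}$ of distinct non-empty subsets of
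$\Omega$. Its Gibbs weight is $\rme^{U}$ and its pressure is $P$, where
\begin{equation}
 U=\sum_{A\in{\cal E}}K_AS_A \; ,\qquad
 P=\Bigl[\,\log\sum_S\rme^{U}\Bigr] \; .
\end{equation}
The couplings $K_A=\beta J_A$ are independent and have a common law
$\nu$. We assume throughout that $\int|K|\,\nu(\rmd K)<\infty$. A system
with pair interactions only is a simple graph.

Let ${\cal G}$ be the union of the following three classes of laws:
\begin{itemize}
 \item[(F)] ferromagnetic: $\nu$ is supported on $[0,\infty)$;
 \item[(S)] symmetric: $\nu(\rmd K)$ is invariant under $K\to-K$;
 \item[(N)] Nishimori: $\rme^{-K}\nu(\rmd K)$ is invariant under
 $K\to-K$.
\end{itemize}
For Gaussian $J_A$ of mean $J_0$ and variance $\sigma^2$, condition (N)
reads $\beta=J_0/\sigma^2$. For the $\pm J$ model with a fraction $p$ of
positive bonds it reads $\rme^{2\beta J}=p/(1-p)$. We prove two results.

\begin{theorem}
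The following statements are equivalent.
\begin{itemize}
 \item[(a)] $\nu\in{\cal G}$.
 \item[(b)] Inequality (\ref{G1}) holds for every finite planar graph and
 every set $C$.
 \item[(c)] Inequality (\ref{G2}) holds for every finite planar graph and
 every set $C$.
 \item[(d)] Both inequalities hold for every system and every set $C$.
\end{itemize}
\end{theorem}

\begin{theorem}
Let $\nu\notin{\cal G}$. For every finite set $V$, every probability
measure $Q$ on $\{\pm1\}^V$ and every $\epsilon>0$, there is a system on
some $\Omega\supset V$, with two- and three-spin interactions of law
$\nu$, such that
\begin{equation}
 \Bigl|\,[\langle S_C\rangle]-\sum_S Q(S)S_C\Bigr|<\epsilon
 \qquad\mbox{for all } C\subset V \; .
 \label{univ}
\end{equation}
If in addition $|[\tanh K]|<[\tanh^2K]$, the two-point function
$[\langle S_uS_v\rangle]$ can be brought arbitrarily close to $-1$ with
pair interactions on a planar graph.
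\end{theorem}

That (a) implies (d) is known, and we recall why. In class (F) the
inequalities hold for each sample \cite{griff,ks}. In class (S), a gauge
transformation at one site of $C$ gives $[\langle S_C\rangle]=0$ for
$C\neq\emptyset$. In class (N) we use the Bayesian reading of the NL
\cite{nishi_ox}. Let $\xi$ be a uniformly random spin configuration and
put $Y_A=K_A\xi_A$. By (N), the conditional law of $\xi$ given $Y$ is the
Gibbs measure with couplings $Y$. Hence
\begin{equation}
 [\langle S_C\rangle]_{\cal E}
 ={\rm E}\bigl\{{\rm E}(\xi_C\,|\,Y_A,\,A\in{\cal E})^2\bigr\} \; ,
\end{equation}
which is non-negative and increasing in ${\cal E}$.

Clearly (d) implies (c), and (c) implies (b) on taking
${\cal E}'=\emptyset$. In the rest of this section we fix
$\nu\notin{\cal G}$, disprove (b), and then prove theorem 2.

\subsection{Effective couplings}

A {\it network} is a simple graph with two non-adjacent terminals $u,v$
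which is planar even after the edge $uv$ is added. Its edges have law
$\nu$. Summation over the inner spins leaves a weight proportional to
$\exp(K'S_uS_v)$, and this effective coupling satisfies
\begin{equation}
 \tanh K'=\langle S_uS_v\rangle \; ,\qquad |K'|\leq\sum_A|K_A| \; .
 \label{eff}
\end{equation}
Effective couplings add in parallel, and their hyperbolic tangents
multiply in series. The use of these rules to produce new couplings from a
given one is classical for non-random models \cite{fisher,jvw}.

Let ${\cal R}_0$ be the set of laws of effective couplings of networks.
Let ${\cal R}$ be its closed convex hull among probability laws on the
real line, in the topology of weak convergence. We use two properties.
\begin{itemize}
 \item[(R1)] ${\cal R}$ is closed under series and parallel composition
 of independent couplings.
 \item[(R2)] Suppose that a bounded continuous function of finitely many
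 independent couplings has negative average. Then those laws which belong
 to ${\cal R}$ can be replaced by laws in ${\cal R}_0$ so that the
 average stays negative.
\end{itemize}
Both hold because the compositions and the average are jointly continuous
in the laws and affine in each of them, and because the compositions
preserve ${\cal R}_0$. Replacing the edges of a planar graph by networks
gives a simple planar graph. By (R2), it is therefore enough to violate
(\ref{G1}) on a planar graph whose edges have laws in ${\cal R}$.

For a law $\lambda$ write $m_k(\lambda)=\int\tanh^kK\,\lambda(\rmd K)$. A
finite measure on $[-1,1]$ is symmetric exactly when its odd moments
vanish, and $1-\tanh K=\rme^{-K}/\cosh K$. Thus
\begin{equation}
 \eqalign{
 {\rm (S)}&\iff m_{2k-1}=0\quad\mbox{for all }k\geq1 \; ,\\
 {\rm (N)}&\iff m_{2k-1}=m_{2k}\quad\mbox{for all }k\geq1 \; .
 }
 \label{moments}
\end{equation}
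Let $\nu_2,\nu_3\in{\cal R}_0$ be the laws given by chains of two and
three edges. Since $m_k(\nu_3)=m_k(\nu)^3$, and a product of three
negative numbers is negative, $\nu_3\notin{\cal G}$. For $K$ of law
$\nu_2$ define
\begin{equation}
 \Psi(x)=[\artanh(x\tanh K)]
 =\sum_{k\ {\rm odd}}\frac{m_k(\nu)^2}{k}\,x^k \qquad(|x|\leq1) \; .
 \label{Psi}
\end{equation}
This function is odd, and it is continuous on $[-1,1]$ because
$[|K|]<\infty$. The mean of $\nu_2$ is $\mu=\Psi(1)$. It is strictly
positive because $\nu$ is not symmetric.

The first step shows that any deviation from the NL can be magnified into
either pure noise or a non-random bond.

\begin{lemma}
At least one of the following holds.
\begin{itemize}
 \item[(I)] ${\cal R}$ contains every centred Gaussian law.
 \item[(II)] ${\cal R}$ contains every law on $[0,\infty)$, and
 $m_1(\nu)\neq0$.
\end{itemize}
Case (I) holds whenever $|m_1(\nu)|<m_2(\nu)$.
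\end{lemma}

To prove the lemma, take $\lambda\in{\cal R}$ with $m_2>0$. For fixed $y$
we have, uniformly in $|t|<1$,
\[
 \exp(\rmi y\artanh t)=1+\rmi yt-y^2t^2/2+O(|t|^3) \; .
\]
Also $\int|\tanh K|^3\rmd\lambda<m_2$. The effective coupling of $L$
copies of $\lambda$ in series therefore has characteristic function
\begin{equation}
 1+\rmi y\,m_1^L-\frac{y^2}{2}\,m_2^L+o(m_2^L)\qquad(L\to\infty) \; .
\end{equation}
Fix $\kappa>0$, put $n$ such chains in parallel, and let $L\to\infty$
through even values. We obtain the following members of ${\cal R}$.
\begin{itemize}
 \item If $|m_1|<m_2$, then $n=\lfloor\kappa/m_2^L\rfloor$ gives the
 centred Gaussian of variance $\kappa$.
 \item If $|m_1|>m_2$, then $n=\lfloor\kappa/m_1^L\rfloor$ gives the point
 mass at $\kappa$. Mixtures and limits then give every law on
 $[0,\infty)$.
 \item If $m_1=m_2$, then $n=\lfloor\kappa/m_2^L\rfloor$ gives the law of
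 a Gaussian variable $g_\kappa$ with mean and variance both equal to
 $\kappa$.
\end{itemize}
The first item with $\lambda=\nu_3$ proves the last sentence of the lemma.
It also shows that $m_1(\nu)\neq0$ if (I) fails.

Suppose that (I) and (II) both fail. Then $|m_1|=m_2$ throughout
${\cal R}$. If some $\lambda\in{\cal R}$ had $m_1<0$, a suitable mixture
of $\lambda$ with two copies of $\lambda$ in series would have
$m_1=0<m_2$. Hence $m_1=m_2$ throughout ${\cal R}$.

Take $K$ of law $\nu_3$, independent of $g_\kappa$, and put
\begin{equation}
 D_k(\kappa)=[f_k(K+g_\kappa)] \; ,\qquad
 f_k(x)=(1-\tanh x)\tanh^{2k-1}x \; .
\end{equation}
The law of $K+g_\kappa$ is in ${\cal R}$, so $D_1$ vanishes identically.
Differentiation in $\kappa$ replaces $f_k$ by $f_k'+f_k''/2$, which gives
\begin{equation}
 \fl D_k'=(k-1)(2k-1)D_{k-1}-(4k^2-2k+1)D_k+k(2k+1)D_{k+1} \; ,
\end{equation}
the first term being absent for $k=1$. By induction every $D_k$ vanishes.
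Letting $\kappa\to0$ and using (\ref{moments}), we find that $\nu_3$
satisfies (N). This contradiction proves lemma 1.

\subsection{Case (I): a bridge}

Take four sites $u,1,2,v$. Each edge of the path $u$--$1$--$2$--$v$ is
made of $n$ two-edge chains in parallel. The three effective couplings
$K_1,K_2,K_3$ then satisfy $K_i/n\to\mu$ in probability. Add the edges
$u2$ and $1v$, with centred Gaussian couplings of variance $\kappa$.
Together with $uv$ these edges form the complete graph on four sites,
which is planar.

As $\kappa\to\infty$ the Gaussian edges impose $S_2=\eta S_u$ and
$S_1=\eta'S_v$, where $\eta$ and $\eta'$ are independent fair signs. Thus,
in distribution,
\begin{equation}
 \langle S_uS_v\rangle\to\tanh(\eta'K_1+\eta\eta'K_2+\eta K_3) \; .
\end{equation}
The sum $\eta'+\eta\eta'+\eta$ equals $3$ with probability $1/4$ and $-1$
otherwise. Letting $n\to\infty$ afterwards, we obtain
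\begin{equation}
 [\langle S_uS_v\rangle]\to-\frac12 \; ,\qquad
 [\Psi(\langle S_uS_v\rangle)]\to-\frac{\mu}{2} \; .
 \label{bridge}
\end{equation}
The first limit disproves (b) in case (I).

\subsection{Case (II): two hubs}

Here the negative bonds may be very rare. We use long chains to make the
sign of a bond almost fair, and a many-point correlation to detect that
sign. The detection rests on the following lemma, proved in the appendix.
A signed measure is called odd if the reflection $x\to-x$ changes its
sign. Total variation is denoted by $\|\cdot\|$ and convolution by $*$.

\begin{lemma}
Let $\rho=\rho_0+\theta$, where $\rho_0$ and $\theta$ are finite real
signed measures of compact support, $\rho_0$ is odd and $\theta$ is
supported on $[0,\infty)$. Suppose that
\begin{equation}
 G_N(s)=\int\bigl(1+\tanh(s+x)\bigr)\,\rho^{*N}(\rmd x)\geq0
 \label{GN}
\end{equation}
for all integers $N\geq0$ and all $s\geq0$. Then for every real $y$
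\begin{equation}
 \Bigl|\int\sin(yx)\,\rho_0(\rmd x)\Bigr|\leq2\|\theta\| \; .
 \label{odd}
\end{equation}
\end{lemma}

Assume (II), and suppose that (b) is true. Put $t=\tanh(K+K'')$, where $K$
has law $\nu_3$ and $K''$ is an independent exponential variable. The law
of $K+K''$ is in ${\cal R}$. The variable $t$ has a density $p_1$, and
this density is positive near the origin because $\nu_3$ gives weight to
negative values. Consequently
\begin{equation}
 b=\int_0^1t\,|p_1(t)-p_1(-t)|\,\rmd t<[\,|t|\,] \; ,
\end{equation}
and we can fix $\gamma>0$ so small that
\begin{equation}
 a=[\,|t|^{1+\gamma}]>b \; .
 \label{ab}
\end{equation}
Let $T$ be the product of $L$ independent copies of $t$, and let $p_L$ be
its density. By (R1), the law of $\artanh T$ is in ${\cal R}$. On $(0,1)$
the function $q_L(t)=p_L(t)-p_L(-t)$ is the $L$-fold multiplicative
convolution of $q_1$, so
\begin{equation}
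 \int_0^1t\,|q_L(t)|\,\rmd t\leq b^L \; .
 \label{qL}
\end{equation}

Now take two hubs $u,v$ and further sites $1,\ldots,N$. The edge $ui$ has
coupling $\artanh T_i$, where the $T_i$ are independent copies of $T$. The
edge $vi$ has the non-random coupling $\artanh h$, with $0<h<1$. The edge
$uv$ has the non-random coupling $s\geq0$. The graph is planar and all
these laws are in ${\cal R}$.

In the variables $\tau=S_uS_v$ and $\tau_i=S_uS_i$, the Gibbs weight is
proportional to $\rme^{s\tau}\prod_i(1+T_i\tau_i)(1+h\tau\tau_i)$.
Summation over the spins gives
\begin{equation}
 \eqalign{
 \Bigl\langle(1+\tau)\prod_i\tau_i\Bigr\rangle
 &=\frac{2\rme^{s}\prod_i(T_i+h)}
 {\rme^{s}\prod_i(1+hT_i)+\rme^{-s}\prod_i(1-hT_i)}\\
 &=\Bigl\{1+\tanh\Bigl(s+\sum_iX(T_i)\Bigr)\Bigr\}\prod_ir(T_i) \; ,
 }
 \label{hubs}
\end{equation}
where $r(t)=(t+h)/(1+ht)$ and $X(t)=\artanh(ht)$. The left-hand side is a
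sum of two correlations, so its average is non-negative by (b) and (R2).
This average is $G_N(s)$ if $\rho$ is the image of the signed measure
$r(t)p_L(t)\,\rmd t$ under $X$. Hence (\ref{GN}) holds.

Let $\rho_0$ be the odd measure which agrees with $\rho$ on the negative
half-line, and let $\theta=\rho-\rho_0$. Since $X$ is odd and increasing,
\begin{eqnarray}
 \|\theta\|=\int_0^1|r(t)p_L(t)+r(-t)p_L(-t)|\,\rmd t \; ,\\
 \int\sin(yx/h)\,\rho_0(\rmd x)
 =2\bigl[r(T)\sin\bigl(yX(T)/h\bigr){\bf 1}_{T<0}\bigr] \; .
\end{eqnarray}
Apply lemma 2 and let $h\to0$. Then $r(t)\to t$ and $X(t)/h\to t$
uniformly, and (\ref{qL}) yields
\begin{equation}
 [\,T\sin(yT)\,{\bf 1}_{T<0}]\leq b^L\qquad\mbox{for all }y \; .
 \label{sine}
\end{equation}

Two averages show that (\ref{sine}) is impossible for large $L$. First
integrate over $y>0$ with the probability density $c\,\rme^{-cy}$:
\begin{equation}
 \Bigl[\frac{c\,T^2}{c^2+T^2}\,{\bf 1}_{T<0}\Bigr]\leq b^L \; .
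\end{equation}
Next integrate over $0<c<1$ with the probability density
$\gamma c^{\gamma-1}$. The fraction is at least $c/2$ when $c<|T|$, so
\begin{equation}
 \frac{\gamma}{2(1+\gamma)}\,[\,|T|^{1+\gamma}{\bf 1}_{T<0}]\leq b^L \; .
\end{equation}
Using (\ref{qL}) once more, we find for every $L$
\begin{equation}
 \fl a^L=[\,|T|^{1+\gamma}]
 =2[\,|T|^{1+\gamma}{\bf 1}_{T<0}]+\int_0^1t^{1+\gamma}q_L(t)\,\rmd t
 \leq\Bigl(5+\frac4\gamma\Bigr)b^L \; .
\end{equation}
This contradicts (\ref{ab}) and completes the proof of theorem 1.

\subsection{From one negative correlation to arbitrary measures}

The negative correlation just found may be very small. To amplify it we
construct a {\it negative link}. By this we mean a system with terminals
$u,v$ and two- and three-spin interactions of law $\nu$, each containing
an inner site, such that summation over the inner spins leaves a weight
proportional to $\exp(K^-S_uS_v)$ with $[K^-]<0$. The bound in
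(\ref{eff}) applies to $K^-$ as well.

In case (I), put the bridge in series with a two-edge chain. The mean of
the effective coupling is the average of $\Psi$ in (\ref{bridge}), which
is negative for suitable $n$ and $\kappa$. By (R2) we obtain a negative
link which is a network. Many copies of it in parallel form a planar graph
with $[\langle S_uS_v\rangle]\to-1$, by the law of large numbers. In view
of lemma 1, this proves the last sentence of theorem 2.

In case (II), theorem 1 provides a graph and a set
$C=\{c_1,\ldots,c_k\}$ with $[\langle S_C\rangle]<0$. The number $k$ is
even by spin-flip symmetry. Add new sites $v_0,\ldots,v_k$ and the
interactions $\{v_{j-1},c_j,v_j\}$, $1\leq j\leq k$, with couplings $K_j$
of law $\nu$. Summation over all spins except those at $v_0$ and $v_k$
leaves a weight proportional to $1+WS_{v_0}S_{v_k}$, where
\begin{equation}
 W=\langle S_C\rangle\prod_{j=1}^k\tanh K_j \; ,\qquad
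 [W]=[\langle S_C\rangle]\,m_1(\nu)^k<0 \; .
\end{equation}
Here $\langle S_C\rangle$ refers to the original graph. Put this system in
series with a non-random coupling $\artanh h$ and a two-edge chain. By
(\ref{Psi}), the mean of the effective coupling is
\begin{equation}
 [\Psi(hW)]=h\,m_1(\nu)^2[W]+O(h^3) \; ,
\end{equation}
which is negative for small $h>0$. By (R2) the non-random coupling can be
replaced by a network. A negative link therefore exists in both cases.

We can now prove (\ref{univ}). After an arbitrarily small change of $Q$,
we may assume that it is the empirical measure of a list
$S^{(1)},\ldots,S^{(M)}$, $M\geq3$, in which every configuration occurs.
Take auxiliary sites $0,1,\ldots,M$ and put $w_j=S_0S_j$. Join each pair
$j,k\geq1$ by $\lfloor n/|[K^-]|\rfloor$ negative links. Join $0$ to each
$j\geq1$ by $\lfloor n(M-2)/\mu\rfloor$ two-edge chains. As $n\to\infty$,
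the effective potential divided by $n$ converges in probability to
\begin{equation}
 \fl -\sum_{j<k}w_jw_k+(M-2)\sum_jw_j
 ={\rm const}-\frac12\Bigl(\sum_jw_j-M+2\Bigr)^2 .
\end{equation}
The averaged Gibbs measure thus concentrates on configurations in which
exactly one $w_j$ equals $-1$. It is invariant under permutations of
$1,\ldots,M$, so the index $j_*$ of this variable is uniformly distributed
in the limit. On these configurations, for each $i\in V$,
\begin{equation}
 S_i^{(j_*)}=\prod_{j:\,S_i^{(j)}=-1}w_j=S_{C_i} \; ,
\end{equation}
where $C_i$ is a fixed non-empty subset of $\{0,\ldots,M\}$ of even size.

It remains to copy $S_{C_i}$ to the site $i$. Given two existing sites
$k,l$, attach a new site $o$ by $n$ pairs of interactions $\{k,l,z\}$ and
$\{z,o\}$, with a new site $z$ for each pair. The effective coupling of
$S_kS_lS_o$ is a sum of $n$ independent variables of law $\nu_2$, and it
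tends to $+\infty$. The sum over $S_o$ does not depend on the earlier
spins, so their law is unchanged, while $S_o=S_kS_l$ with probability
tending to one. Repeating this $|C_i|-1$ times, with $i$ as the last new
site, gives $S_i=S_{C_i}$ with probability tending to one. Doing so for
every $i\in V$ proves theorem 2.

\section{Discussion of physical consequences}

For the Gaussian model with $J_0,\sigma>0$, and for the $\pm J$ model with
$1/2<p<1$, theorem 1 shows that at finite positive temperature the
inequalities hold for all graphs only on the NL. They do not extend to a
neighbourhood of the line, of the pure ferromagnet or of infinite
temperature. The question of \cite{cl} is answered for every law of
positive finite mean: the answer is negative unless the law is in class
(F) or (N).

Below the NL of these two models the failure occurs for two-point
functions. If $\beta_p$ is the inverse temperature of the NL, then
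$[\tanh\beta J]=[\tanh\beta J\tanh\beta_pJ]$. Hence
$0<[\tanh K]<[\tanh^2K]$ for $\beta>\beta_p$, and the last sentence of
theorem 2 applies.

Theorem 2 also excludes weaker substitutes for (\ref{G1}). Let
$\nu\notin{\cal G}$, and let $\Phi$ be a continuous function of the
averaged correlations on $V$. Then $\Phi\geq0$ holds for all systems only
if it holds for every probability measure on $\{\pm1\}^V$. Universality of
this kind is known for spin models with adjustable non-random couplings
\cite{dc}, and the selection of one configuration from a list by auxiliary
spins follows the same idea. Here the couplings are drawn independently
from one prescribed law, and only the geometry is chosen.

The inequalities of \cite{mnc} allow a different law on each interaction,
and the classification extends to that setting. Suppose that each edge may
be given any law from a family ${\cal P}$ of laws of finite mean. Then
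(\ref{G1}) holds on all planar graphs if and only if ${\cal P}$ lies within
a single one of the classes (F), (S) and (N). The argument for sufficiency
is unchanged. Conversely, suppose that for each class some member of
${\cal P}$ lies outside it. A mixture of these members with positive
weights is not in (F). By (\ref{moments}), each of (S) and (N) imposes a
non-trivial linear condition on the weights. Some mixture therefore lies
outside ${\cal G}$ and gives a negative correlation. This correlation is an
average over assignments of laws from ${\cal P}$ to the edges, so one
assignment violates (\ref{G1}). In particular, (\ref{G1}) fails when
non-random ferromagnetic bonds may be combined with Gaussian bonds on the
NL.

In \cite{mnc} the first inequality is formulated as monotonicity of the
pressure. This property can be classified too: {\it the pressure is
non-decreasing under addition of interactions in every system if and only
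if $\nu\in{\cal G}$ or $[K]=0$.} Indeed, adding an interaction $B$ changes
the pressure by
\begin{equation}
 \Delta P=[\log(\cosh K_B+\langle S_B\rangle\sinh K_B)]
 \geq[K]\,[\langle S_B\rangle] \; ,
 \label{dP}
\end{equation}
where $\langle S_B\rangle$ is taken before the addition and we have used
Jensen's inequality. Every law in ${\cal G}$ has $[K]\geq0$, so the
condition is sufficient; for the centred case compare \cite{cl}.

If the condition fails, take $B=\{u,v\}$. Join $u$ and $v$ by many
negative links if $[K]>0$, and by many two-edge chains if $[K]<0$. The
logarithm in (\ref{dP}) is at most $|K_B|$ in modulus, so dominated
convergence gives $\Delta P\to-|[K]|$. By (\ref{dP}) no lower value is
possible. In the example with negative links we also have
$[\langle S_B\rangle]\to-1$ after $B$ has been added. Thus the positive
lower bound of \cite{mnc} for the correlation of an interacting set has no
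non-trivial analogue for general systems when $\nu\notin{\cal G}$.

The conclusions drawn from the inequalities can fail as well. Assume that
$\nu\notin{\cal G}$ and that $[\rme^{\alpha_0|K|}]<\infty$ for some
$\alpha_0>0$. Let $K^+$ have law $\nu_2$. By (\ref{eff}), $K^+$ and $K^-$
have exponential moments, so there is an $\alpha\in(0,2)$ with
$\alpha\leq\alpha_0$ and
\begin{equation}
 [\rme^{-\alpha K^+}]<1 \; ,\qquad[\rme^{\alpha K^-}]<1 \; .
\end{equation}
Let ${\cal L}_+$ be the square lattice with each edge replaced by $n_+$
two-edge chains. Let ${\cal L}_-$ be obtained from ${\cal L}_+$ by adding
$n_-$ negative links across each edge of the square lattice, in a
translation-invariant way. Both lattices are periodic and have bounded
degree. In case (I) they are planar graphs.

Write $K_e$ for the total effective coupling of an edge $e$ of the square
lattice. Given $\zeta>0$, choose first $n_+$ and then $n_-$ so large that
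$[\rme^{\mp\alpha K_e}]\leq\zeta$ on ${\cal L}_\pm$. Let $\Omega_n$
consist of the square-lattice sites with $|i_1|+|i_2|<n$ and the inner
sites on all edges touching them. All boundary spins are fixed to $+1$.

On ${\cal L}_+$ we use the Peierls argument for bonds of both signs, as in
\cite{hm}. Reversal of the spins inside a contour $\Gamma$ shows that it is
a domain wall with Gibbs probability at most
\begin{equation}
 \min\Bigl\{1,\exp\Bigl(-2\sum_{e\in\Gamma}K_e\Bigr)\Bigr\}
 \leq\exp\Bigl(-\alpha\sum_{e\in\Gamma}K_e\Bigr) \; .
\end{equation}
The averaged probability of $S_0=-1$ at the origin is therefore at most
$\sum_{\ell\geq4}\ell\,(3\zeta)^\ell$. On ${\cal L}_-$ the same bound
applies after the change of variables $S_i\to(-1)^{n+i_1+i_2}S_i$, which
reverses every $K_e$ and preserves the boundary condition. For any
$\epsilon>0$, a small enough $\zeta$ thus gives, for all $n$,
\begin{equation}
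 [\langle S_0\rangle]^{\rm(fix)}_{\Omega_n,{\cal L}_+}\geq1-\epsilon \; ,
 \qquad
 (-1)^n[\langle S_0\rangle]^{\rm(fix)}_{\Omega_n,{\cal L}_-}
 \geq1-\epsilon \; .
\end{equation}
The averaged magnetization on ${\cal L}_-$ has no thermodynamic limit.
Moreover, the addition of interactions with the same law has turned
ferromagnetic order into antiferromagnetic order. The ordering of
magnetizations by inclusion of lattices, on which the comparison of
multicritical points in \cite{mnc} rests, is therefore lost.

All our examples depend on $\nu$, and they do not decide the inequalities
for the homogeneous nearest-neighbour model on a hypercubic lattice. In
case (II), the example with pair interactions uses a many-point
correlation, and the negative two-point function uses three-spin
interactions. It remains open whether pair interactions alone give a
negative two-point function for every $\nu\notin{\cal G}$.

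\appendix
\setcounter{section}{1}
\section*{Appendix}

Here we prove lemma 2. As in Pringsheim's theorem on power series,
positivity of the coefficients lets us control a generating function in
all complex directions by its values on the positive axis.

Put $m=\|\theta\|$. The constants $c_1,c_2,\ldots$ depend only on $\rho_0$
and $\theta$. For a compactly supported complex measure $\chi$ let
$\Exp(\chi)=\sum_{N\geq0}\chi^{*N}/N!$. This measure has finite total
variation and finite first absolute moment. For complex $z$ define
\begin{equation}
 \fl F(z,s)=\int\bigl(1+\tanh(s+x)\bigr)\Exp(z\rho)(\rmd x)
 =\sum_{N\geq0}\frac{z^N}{N!}\,G_N(s) \; ,
\end{equation}
and define $F_0(z,s)$ by the same integral with $\rho_0$ in place of
$\rho$.

Let $\hat\rho(y)=\int\rme^{\rmi yx}\rho(\rmd x)$. The representation
\begin{equation}
 \tanh x=\int_0^\infty\frac{\sin(xy)}{\sinh(\pi y/2)}\,\rmd y
 \label{tanh}
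\end{equation}
and Fubini's theorem give, for real $\omega\geq0$,
\begin{equation}
 \fl F(\omega,s)=\rme^{\omega\hat\rho(0)}
 +\int_0^\infty\rme^{\omega\,{\rm Re}\,\hat\rho(y)}\,
 \frac{\sin\bigl(ys+\omega\,{\rm Im}\,\hat\rho(y)\bigr)}
 {\sinh(\pi y/2)}\,\rmd y \; .
\end{equation}
Because $\rho_0$ is odd,
${\rm Re}\,\hat\rho(y)=\int\cos(yx)\,\theta(\rmd x)\leq m$. Because $\rho$
has compact support, $|{\rm Im}\,\hat\rho(y)|\leq c_1y$. Combining these
bounds with $|\sin x|\leq|x|$ and the hypothesis (\ref{GN}), we have for
all complex $z$ and all $s\geq0$
\begin{equation}
 |F(z,s)|\leq F(|z|,s)\leq c_2(1+s+|z|)\,\rme^{m|z|} \; .
 \label{Fbound}
\end{equation}

We next remove $\theta$. From $\Exp(z\rho_0)=\Exp(z\rho)*\Exp(-z\theta)$
we get
\begin{equation}
 F_0(z,s)=\int F(z,s+x)\,\Exp(-z\theta)(\rmd x) \; .
\end{equation}
The measure $\Exp(-z\theta)$ is supported on $[0,\infty)$, so
(\ref{Fbound}) applies to the integrand. Its total variation is at most
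$\rme^{m|z|}$, and its first absolute moment is at most
$c_3|z|\rme^{m|z|}$. Hence
\begin{equation}
 |F_0(z,s)|\leq c_4(1+s+|z|)\,\rme^{2m|z|}\qquad(s\geq0) \; .
 \label{F0bound}
\end{equation}

Finally let $\phi(y)=\int\sin(yx)\,\rho_0(\rmd x)$. Since $\rho_0$ is odd,
$\int\rme^{\pm\rmi yx}\Exp(z\rho_0)(\rmd x)=\rme^{\pm\rmi z\phi(y)}$. By
(\ref{tanh}), for every complex $z$,
\begin{equation}
 F_0(z,s)=1+\int_0^\infty
 \frac{\sin\bigl(ys+z\phi(y)\bigr)}{\sinh(\pi y/2)}\,\rmd y \; .
\end{equation}
Average this identity over $z=\pm\rmi\omega$. The numerator becomes
$\sin(ys)\cosh(\omega\phi(y))$. Multiply by $\rme^{-s}$ and integrate over
$s\geq0$. The bound (\ref{F0bound}) then gives
\begin{equation}
 \int_0^\infty\frac{y}{1+y^2}\,
 \frac{\cosh\bigl(\omega\phi(y)\bigr)}{\sinh(\pi y/2)}\,\rmd y
 \leq c_5(1+\omega)\,\rme^{2m\omega} \; .
\end{equation}
The integrand is positive and $\phi$ is continuous. If $|\phi|$ exceeded
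$2m$ at some $y>0$, the left-hand side would outgrow the right-hand side as
$\omega\to\infty$. Since $\phi$ is odd, (\ref{odd}) holds for all real
$y$.

\end{document}
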